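# Calibrating one equation of a multi-dimensional ODE from noisy data: sharp limits imposed by the other equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems of ordinary differential equations (ODEs) often combine smooth equations with rough ones. The error bound of Li, Wang, Liu, Yang and Shang for their two-stage neural network estimator assigns every equation the rate of the worst. We determine how far this can be improved. For a compositional system of order $\nu$ observed along one noisy trajectory, and under a mild condition on the interaction graph, the minimax squared error for equation $j$ is of order
$$n^{-2\gamma_j/(2\gamma_j+2\nu+1)}+n^{-\alpha_j/(\alpha_j+\nu)}.$$
Here $\gamma_j$ is the regularity of the equation, and $\alpha_j$ is the regularity it inherits from the others along shortest paths. The second term persists for a linear equation with one unknown coefficient. If the equation has a single monotone input, this term disappears and the two losses of Li et al. have different minimax rates, which we also determine. All bounds match up to constants.

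## 1 Introduction

ODE systems are a standard description of interacting quantities in biology, chemistry and engineering. Their equations are seldom equally regular: a linear balance law may sit next to a switch-like response. When one equation is of particular interest, one would like to learn it as fast as its own smoothness allows. This paper asks when that is possible.

Consider the system
$$x_j^{(\nu)}(t)=f_j(z(t)),\qquad z=(x,x^{(1)},\dots,x^{(\nu-1)}),\qquad 0\le t\le1,\quad j=1,\dots,d,\tag{1}$$
with observations
$$y_{ji}=x_j(t_{ji})+\epsilon_{ji}.\tag{2}$$
The errors are independent $N(0,\sigma_j^2)$ with $\sigma_j>0$. The times may be irregular and asynchronous. We assume that consecutive times of each coordinate are at distance of order $1/n$, and that the first and last are within $O(1/n)$ of the endpoints.

Li, Wang, Liu, Yang and Shang (2021) estimate $z$ and $x^{(\nu)}$ by kernel smoothing and then fit a ReLU network of depth $L$ and width $N$. They study the sums over $j$ of the two losses
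$$\mathcal L_1=\int_0^1\{\hat f_j(z)-f_j(z)\}^2dt,\qquad \mathcal L_2=\int_0^1\{\hat f_j(\hat z)-f_j(z)\}^2dt.$$
For compositional $f_j$ and a trajectory with $k$ derivatives, their Theorem 1 bounds both sums by
$$(1+N^L)\,n^{-2(k-\nu)/(2k+1)}+\text{network approximation error}.\tag{3}$$
Equations of unequal smoothness are handled by taking the worst parameters. Their COVID-19 analysis suggests that joint estimation does better than differentiating each coordinate separately. The bound cannot explain such a gain, since it contains the error of separate differentiation.

We find the exact rate for each equation. Summed over the system, the term $n^{-2(k-\nu)/(2k+1)}$ is optimal, and the rest of (3) can be removed. A smooth equation can be learned faster, and joint estimation is then provably necessary. The gain is limited, however. If every equation may involve every variable, no smoothness of $f_j$ takes the error below $n^{-(k-\nu+1)/(k+1)}$. This limit can be passed when the equation has one monotone input, and a second limit then appears at high orders.

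Section 2 discusses earlier work. Section 3 describes the estimators and states the two theorems, and Section 4 concludes. The proofs are in the appendices.

**Terminologies and Notation:** The $L_2[0,1]$ norm is $\|\cdot\|$. For $s>0$, $\|h\|_s$ is the maximum of the sup-norms of the derivatives of $h$ of order less than $s$ and the Hölder seminorms, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. The sup-norm is $\|h\|_0$. We write $\mathcal I$ for $\nu$-fold integration from $0$. Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters of the model, including $d$. Throughout, $n$ is sufficiently large.

## 2 Related Work

In parametric systems, smoothing followed by matching can be $\sqrt n$-consistent (Gugushvili and Klaassen, 2012). Chen, Shojaie and Witten (2017) treat nonparametric additive systems. Dai and Li (2022) are closest to our formulation. In a first-order kernel model they give separate smoothness indices to the trajectory and the right-hand side, and the trajectory enters their bound through its own estimation error.

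Schötz (2024) and Schötz and Siebel (2024) obtain upper and lower bounds for first-order Hölder fields when trajectories cover a region. Their rate in dimension one is the first term of our rate for $\nu=1$. It is also the rate for derivative estimation in Stone (1982). Henneuse (2025) studies reconstruction in high ambient dimension. These works give all components the same smoothness, in which case our second terms are negligible. The compositional classes are due to Schmidt-Hieber (2020), whose use of power functions in lower bounds we follow.

Our first estimator rests on the principle behind the paralinearization of Bony (1981): the fine oscillations of $g(w)$ are those of $w$, multiplied by the slowly varying $\nabla g(w)$. The second combines weak-form estimating equations (Brunel, Clairon and d'Alché-Buc, 2014), unbiased estimation of polynomials (Ibragimov, Nemirovskii and Khas'minskii, 1986) and twicing kernels (Newey, Hsieh and Robins, 2004). The matching lower bound uses random signs, as Bickel and Ritov (1988) did for quadratic functionals. Exponents of the same form as in (8) below occur for variance functions (Shen, Gao, Witten and Han, 2020).

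## 3 Methodology and Main Theorems

### 3.1 Regularity and the Interaction Graph

Fix $B\ge2$. We use the class of Li et al. with $B$ as a common bound.

**Definition 1.** A compositional class consists of the functions $g_{L_*}\circ\cdots\circ g_0$, where $g_i:[-B,B]^{r_i}\to[-B,B]^{r_{i+1}}$, $r_0=\nu d$ and $r_{L_*+1}=1$. Each component of $g_i$ involves at most $\tilde r_i$ variables and has $\|\cdot\|_{\beta_i}\le B$, with $0<\beta_i<\infty$. The *regularity* of the class is
$$\gamma=\min_i\ \beta_i\prod_{l>i}(\beta_l\wedge1).$$

Each equation $j$ has its own class, with regularity $\gamma_j$. It also has a set $S_j$ of *inputs*, the variables $x_l^{(a)}$ on which $f_j$ and $\hat f_j$ may depend. Taking all variables as inputs gives the setting of Li et al. If $S_j$ is empty, $f_j$ is constant and we put $\gamma_j=\infty$. Let $\mathcal M$ be the set of such systems, together with their solutions that stay in $[-B,B]^{\nu d}$.

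**Definition 2.** Draw an edge $l\to j$ if $S_j$ contains some $x_l^{(a)}$. Its length is $\nu-a$ for the largest such $a$. Let $D(l,j)$ be the length of a shortest directed path from $l$ to $j$, or $\infty$ if there is none. The *inherited regularity* of equation $j$ is
$$\alpha_j=\min_{l\ne j}\{\gamma_l+D(l,j)\}.$$

Our lower bounds need a spare coordinate to serve as a clock.

**Condition (A).** Vertex $j$ has an in-neighbor other than itself. If $\alpha_j<\infty$, some path attaining $\alpha_j$ starts at a vertex with an in-neighbor outside that path.

This holds for every equation with $S_j\neq\emptyset$ in each of the following cases:

- all variables are inputs and $d\ge3$;
- the graph is acyclic;
- a coordinate with no inputs, such as time, enters all the other equations.

### 3.2 Stage 1: Piecewise Polynomial Estimator

Fix $j$ and write its equation as $u=g(w)$, where $u=x_j^{(\nu)}$ and $w$ is the vector of inputs. Suppose that $\|g\|_\gamma$ and $\|w\|_\alpha$ are bounded, with $\alpha>1$.

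Split the observations of each coordinate into a fixed number of interleaved subsamples. From a subsample of coordinate $l$, form the step function $Y_l$ whose value at $t$ is the observation nearest to $t$. Since $x_l$ is Lipschitz, $\|EY_l-x_l\|_0\lesssim1/n$. The Cauchy–Schwarz inequality on each step then gives
$$E\Big\{\int\phi\,(Y_l-x_l)\Big\}^2\lesssim\|\phi\|^2/n.\tag{4}$$

Let $q=\nu+\lceil\alpha\vee\gamma\rceil$. Let $\Pi_\omega$ be the $L_2$ projection onto piecewise polynomials of degree at most $q$ on $\omega$ equal intervals, and let $\partial$ denote piecewise differentiation. We estimate the input $x_l^{(a)}$ by $\partial^a\Pi_\omega Y_l$ with $\omega\asymp n^{1/(2\alpha+2a+1)}$. This estimator reproduces polynomials, and its weight function is $O(\omega^{a+1})$ on an interval of length $1/\omega$. By Taylor's theorem and (4), its error at each point is Gaussian with
$$|\text{bias}|+\text{standard deviation}\lesssim n^{-\alpha/(2\alpha+2a+1)}.\tag{5}$$
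Truncating each component to $[-B,B]$ gives $\hat w$.

### 3.3 Stage 2: Multiresolution Estimator

When $g$ is smoother than $w$, the fine oscillations of $u$ come from $w$, and they are easier to see there. We therefore regress each frequency band of the response on the same band of functions of $\hat w$. Noisier bands receive fewer regressors.

Put $\Delta_\omega=\partial^\nu(\Pi_{2\omega}-\Pi_\omega)$. Let $V_m$ be the space of functions that, on each of $m$ equal intervals, are polynomials in $\hat w(t)$ of degree less than $\gamma$. Its dimension is $O(m)$. Let $\mathcal G$ be a finite set at Hausdorff distance at most $1/n$, in sup-norm, from the class of possible $g$. It may be chosen to consist of ReLU networks.

**Algorithm 1.** All resolutions are rounded down to powers of two.

1. Compute $\hat w$ from one subsample and $Y_j$ from another.
2. Set $\omega_1=n^{1/(2\gamma+2\nu+1)}$, $\omega_2=n^{1/(2\alpha+2\nu)}$ and $\hat u=\partial^\nu\Pi_{\omega_1}Y_j$.
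3. If $\gamma>\alpha$, then for each power of two $\omega\in[\omega_1,\omega_2)$, add to $\hat u$ the projection of $\Delta_\omega Y_j$ onto $\Delta_\omega\mathcal IV_m$, where
$$m=\omega\wedge\mu_\omega,\qquad\mu_\omega=(n\omega^{-2\alpha-2\nu})^{1/(2\gamma-1)}.$$
4. Output $\hat w$ and a minimizer $\hat g$ of $\|\hat u-h(\hat w)\|$ over $h\in\mathcal G$.

**Theorem 1.** *Let $S_j\ne\emptyset$ and*
$$\rho_j=n^{-2\gamma_j/(2\gamma_j+2\nu+1)}+n^{-\alpha_j/(\alpha_j+\nu)},\tag{6}$$
*where the second term is $1/n$ if $\alpha_j=\infty$.*

*(i) Algorithm 1 with $\gamma=\gamma_j$ and $\alpha=\alpha_j\wedge(\gamma_j+1)$ satisfies $\sup_{\mathcal M}E(\mathcal L_1+\mathcal L_2)\lesssim\rho_j$.*

*(ii) Under (A), every estimator satisfies $\sup_{\mathcal M}E\mathcal L_2\gtrsim\rho_j$. The same holds for $\mathcal L_1$ if there is no edge $j\to j$.*

*(iii) Under (A), every estimator $\hat u$ that uses only the observations of coordinate $j$ satisfies*
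$$\sup_{\mathcal M}E\|\hat u-x_j^{(\nu)}\|^2\gtrsim n^{-2s_j/(2s_j+2\nu+1)},\qquad s_j=\gamma_j\wedge\alpha_j.$$

The first term of (6) is the cost of the equation's own roughness, and the second is the cost of roughness elsewhere in the system. Neither involves the dimensions $\tilde r_i$. There are three regimes.

| Regularity of equation $j$ | Minimax rate | Attainable from coordinate $j$ alone? |
|---|---|---|
| $\gamma_j\le\alpha_j$ | first term | yes, for estimating $x_j^{(\nu)}$ |
| $\alpha_j<\gamma_j\le\alpha_j(1+\frac1{2\nu})$ | first term | no |
| $\gamma_j>\alpha_j(1+\frac1{2\nu})$ | second term | no |

**Example 1.** (Unrestricted system) Let all variables be inputs and $d\ge3$. The trajectory has smoothness $k=\nu+\min_l\gamma_l$, and
$$\rho_j\asymp n^{-2\gamma_j/(2\gamma_j+2\nu+1)}+n^{-(k-\nu+1)/(k+1)}.$$
The sum over $j$ is of order $n^{-2(k-\nu)/(2k+1)}$. For $\nu=1$ and $k=3$ this is $n^{-4/7}$. An equation with $\gamma_j\ge9/2$ then has minimax rate $n^{-3/4}$, whereas its own coordinate yields at best $n^{-2/3}$.

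**Example 2.** (Cascade) Let $x_0$ have constant derivative and $x_j'=f_j(x_{j-1})$ for $j\ge1$. Suppose that $\gamma_1=1$ and $\gamma_j\ge3j/2$ for $j\ge2$. The minimax rate for equation $j\ge2$ is $n^{-j/(j+1)}$. Thus one Lipschitz equation determines the rate at every later stage.

### 3.4 Equations with One Monotone Input

The second term of (6) arises from a slope of $g$ that is probed only by small, fast oscillations. A single input that moves steadily reveals every slope through its slow motion, and the rates change.

Fix $d\ge3$, $\gamma>0$, $k>\nu$ and an integer $0\le a<\nu$. Put $\alpha=k-a$. Let $\mathcal M'$ consist of the systems and solutions, with state in $[-B,B]^{\nu d}$, such that
$$x_1^{(\nu)}=g(w),\quad w=x_2^{(a)},\quad\|g\|_\gamma\le B,\quad\|x_2\|_k\le B,\quad w'\ge1/B.$$
The other equations are unrestricted. For $\gamma\le\alpha$ we use Algorithm 1. For $\gamma>\alpha$, put
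$$b=\lceil\gamma\rceil-1,\qquad m=\Big\lceil n^{\frac1{2\gamma+2\nu+1}}\wedge n^{\frac{4\alpha}{\gamma(4k+1)+2\alpha}}\Big\rceil,\qquad\omega=(n^2/m)^{1/(4k+1)}.\tag{7}$$

Let $H$ be a smooth even kernel supported in $[-1/8,1/8]$, with integral one and vanishing moments of orders $1,\dots,\kappa$. The constant $\kappa$ is chosen in Appendix B. Set $K=2H-H*H$ and $K_\omega(t)=\omega K(\omega t)$, and define $H_\omega$ likewise.

Divide $[0,1]$ into $m$ equal intervals $I$ with midpoints $t_I$. Take a smooth nonzero $\chi\ge0$ supported in $[-1/4,1/4]$, and let
$$\chi_{I,p}(t)=m\,\chi(m(t-t_I))\,\{m(t-t_I)\}^p.$$
For a polynomial $P$ of degree at most $b$, let $P[v_1,\dots,v_b]$ be its polarization. This is the unique symmetric function that is affine in each argument and satisfies $P[v,\dots,v]=P(v)$.

**Algorithm 2.**

1. From $b$ disjoint subsamples of coordinate 2, compute $\tilde w_i=(K_\omega)^{(a)}*Y_{2,i}$ on the middle half of each $I$.
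2. For each $I$, find the polynomial $\hat P_I$ of degree at most $b$ that solves the linear equations
$$\int\chi_{I,p}\,\hat P_I[\tilde w_1,\dots,\tilde w_b]=(-1)^\nu\int\chi_{I,p}^{(\nu)}\,Y_1,\qquad p=0,\dots,b.$$
Take $\hat P_I=0$ if the equations are singular.
3. Let $\hat g(v)$ be $\hat P_I(v)$ truncated to $[-B,B]$, where $I$ minimizes $|v-\tilde w_1(t_I)|$. Output $\hat g$ and the Stage 1 estimator $\hat w$.

**Theorem 2.** *For equation 1, with the infima taken over all estimators,*
$$\inf\sup_{\mathcal M'}E\mathcal L_1\asymp n^{-2\gamma/(2\gamma+2\nu+1)}+n^{-8\alpha/(4k+1+2\alpha/\gamma)},\tag{8}$$
$$\inf\sup_{\mathcal M'}E\mathcal L_2\asymp n^{-2\gamma/(2\gamma+2\nu+1)}+n^{-2\alpha/(2k+1)}.\tag{9}$$
*The estimator above attains both rates.*

The equation can therefore be learned more accurately than its input. For $\nu=1$, $k=3$ and $\gamma=18$, the two rates are $n^{-12/13}$ and $n^{-6/7}$.

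The second term of (8) has a different cause from that of (6). A curved $g$ turns undetectable oscillations of $w$ into a slow drift, which imitates a change in $g$. This term dominates exactly when $\gamma(4a+1-4\alpha)>(8\nu+2)\alpha$. That never happens at first order. For $\nu=4$, $a=3$ and $k=5$, it excludes any rate faster than $n^{-16/21}$.

Theorem 2 does not extend to two monotone inputs; see the end of Appendix A.

## 4 Conclusion

We have found the minimax rate for a single equation of a compositional ODE system. It depends on the equation's regularity and on one shortest-path quantity. It also identifies when joint estimation improves on separate differentiation, and by how much.

Several questions remain. Our estimators know the smoothness indices and the sets $S_j$, and we make no claim about the computational cost of the last step of Algorithm 1. We have not determined the rate when (A) fails. Nor have we proved the lower bound for $\mathcal L_1$ alone when there is an edge $j\to j$. In that case $\hat f_j$ receives exact values of the coordinate being estimated, which carry information absent from the data.

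## Appendix A: Proof of Theorem 1

We use three standard facts about Hölder norms on cubes.

- **(H1)** If $\|g\|_s$ and $\|h\|_{s'}$ are bounded, so is $\|g\circ h\|_{s\wedge s'\wedge ss'}$. For $s,s'\ge1$ see Hörmander (1976, Appendix A). The other cases are immediate.
- **(H2)** A function extends to the whole space with a comparable norm (Stein, 1970, Chapter VI).
- **(H3)** If $\omega\ge1$ and $\|h^{(p)}\|_0\le\omega^{p-s}$ for $0\le p\le\lceil s\rceil$, then $\|h\|_s\lesssim1$.

Four lemmas precede the proof.

**Lemma 1.** *Members of a compositional class of regularity $\gamma$ have bounded $\|\cdot\|_\gamma$. The class contains the constants $0$ and $1$. For any state variable $v$, any $\omega\ge1$ and any smooth $\Phi$ with bounded derivatives of all orders, it contains $cv$ and $c\omega^{-\gamma}\Phi(\omega v)$ for all small $c>0$. The threshold for $c$ depends only on the class and on bounds for finitely many derivatives of $\Phi$.*

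*Proof.* The first claim follows from (H1) by induction over the layers. Constants are placed in the last layer. The map $y\mapsto y/2$ is allowed in every layer, which gives $cv$.

For the last claim we may assume $|\Phi|\le1$. Let layer $i$ attain $\gamma$, and put $\pi=\prod_{l>i}(\beta_l\wedge1)$. Use $y/2$ before layer $i$. In layer $i$ use
$$y\mapsto c'\omega^{-\beta_i}\{2+\Phi(2^i\omega y)\}^{1/\pi},$$
which is allowed for small $c'$ by (H3). In each later layer $l$, use $y/2$ if $\beta_l\ge1$ and $|y|^{\beta_l}/2$ otherwise. Set unused components to zero. The composition is $c\omega^{-\gamma}\{2+\Phi(\omega v)\}$, and the small constant $2c\omega^{-\gamma}$ can be subtracted in the last layer. ∎

**Lemma 2.** *On $\mathcal M$, the inputs of equation $j$ have bounded $\|\cdot\|_\alpha$, where $\alpha=\alpha_j\wedge(\gamma_j+1)>1$.*

*Proof.* Let $s_l=\min_p\{\gamma_p+D(p,l)\}$, with $D(l,l)=0$. We claim that $\|x_l^{(\nu)}\|_{s_l\wedge i}$ is bounded for every $l$ and every fixed integer $i\ge0$. This is clear for $i=0$. If it holds for $i$, an input $x_p^{(a)}$ of equation $l$ has regularity $(s_p\wedge i)+\nu-a$. This is at least $1$ and at least $s_l\wedge(i+1)$. Since $\gamma_l\ge s_l$, (H1) gives the claim for $i+1$.

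For an input $x_p^{(a)}$ of equation $j$, the number $s_p+\nu-a$ is at least $\alpha_j$ if $s_p$ is attained at a vertex other than $j$. Otherwise it is at least $\gamma_j+1$. Take $i\ge\alpha$. ∎

Let $\mathcal E_\omega(v)$ be the $L_2$ distance from $v$ to the piecewise polynomials of degree at most $q-\nu$ on $\omega$ equal intervals. Scaling gives $\|\partial^\nu\Pi_\omega h\|\lesssim\omega^\nu\|h\|$.

Choose a piecewise polynomial $P$ such that $P^{(\nu)}$ attains $\mathcal E_\omega(v)$ and $\mathcal Iv-P$ vanishes to order $\nu$ at each left endpoint. Then $\|\mathcal Iv-P\|\le\omega^{-\nu}\mathcal E_\omega(v)$. Since $\Pi_\omega P=P$ and $\mathcal E_{2\omega}\le\mathcal E_\omega$, we obtain
$$\|\partial^\nu\Pi_\omega\mathcal Iv-v\|+\|\Delta_\omega\mathcal Iv\|\lesssim\mathcal E_\omega(v).\tag{10}$$

**Lemma 3.** *Let $\gamma>\alpha>1$, and let $m\le\omega$ be powers of two. Some $v\in V_m$ satisfies*
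$$\mathcal E_\omega(u-v)\lesssim\omega^{-\gamma}+m^{1-\gamma}\omega^{-\alpha}+\|\hat w-w\|.$$

*Proof.* Extend $g$ by (H2). On each interval $I$ of length $1/m$, let $P_I$ be the Taylor polynomial of $g$ at $w(t_I)$ of degree $\lceil\gamma\rceil-1$, and put $v=P_I(\hat w)$. The coefficients of $P_I$ are bounded, so replacing $\hat w$ by $w$ costs $O(\|\hat w-w\|)$. It remains to approximate $R(w)$, where $R=g-P_I$.

Within distance $O(1/m)$ of $w(t_I)$ we have $|\nabla R|\lesssim m^{1-\gamma}$. On a subinterval of length $1/\omega$, the function $w$ is within $O(\omega^{-\alpha})$ of a Taylor polynomial $Q$ with bounded coefficients. As $\omega^{-\alpha}\le1/m$, on that subinterval
$$|R(w)-R(Q)|\lesssim m^{1-\gamma}\omega^{-\alpha}.$$
By (H1), $\|R\circ Q\|_\gamma\lesssim1$. Hence $R(Q)$ is within $O(\omega^{-\gamma})$ of a polynomial of degree less than $\gamma$ there. ∎

**Lemma 4** (Assouad). *For $\xi\in\{0,1\}^M$, let $P_\xi$ be a law for the data and let $h_\xi=h_*+\sum_i\xi_ih_i$, where the $h_i$ have disjoint supports. Suppose that changing one $\xi_i$ changes $P_\xi$ by at most $1/2$ in total variation. Then every estimator satisfies $\max_\xi E_\xi\|\hat h-h_\xi\|^2\ge\frac18\sum_i\|h_i\|^2$.*

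*Proof.* On the support of $h_i$, the squared errors under $\xi_i=0$ and $\xi_i=1$ sum to at least $\|h_i\|^2/2$. Integrate against the minimum of the two laws, which has mass at least $1/2$. Then average over $\xi$ and sum over $i$. ∎

For two Gaussian laws of the form (2), the total variation distance is at most a constant times the Euclidean distance between the mean vectors.

***Proof of Theorem 1(i).*** Lemmas 1 and 2 bound $\|g\|_\gamma$ and $\|w\|_\alpha$. Apart from (4), the argument uses only these bounds. By (5),
$$E\|\hat w-w\|^2\lesssim\delta^2,\qquad\delta=n^{-\alpha/(2\alpha+2\nu-1)},\qquad\delta\log n\lesssim\omega_2^{-\alpha}.$$
We first show that
$$E\|\hat u-u\|^2\lesssim\omega_1^{-2\gamma}+\omega_2^{-2\alpha}.\tag{11}$$

Applying (4) to an orthonormal basis gives
$$E\|\partial^\nu\Pi_{\omega_1}(Y_j-x_j)\|^2\lesssim\omega_1^{2\nu+1}/n\asymp\omega_1^{-2\gamma}.$$
The difference $x_j-\mathcal Iu$ is a polynomial of degree less than $\nu$, so $\partial^\nu\Pi_\omega$ annihilates it. If $\gamma\le\alpha$, then $\|u\|_\gamma\lesssim1$, and (10) proves (11).

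Let $\gamma>\alpha$. Now $\|u\|_\alpha\lesssim1$, so (10) gives
$$\Big\|u-\partial^\nu\Pi_{\omega_1}x_j-\sum_{\omega_1\le\omega<\omega_2}\Delta_\omega x_j\Big\|\lesssim\omega_2^{-\alpha}.$$
For $\omega\in[\omega_1,\omega_2]$ we have
$$1\le\mu_\omega\lesssim\omega^{1-(2\alpha-2)/(2\gamma-1)},\tag{12}$$
and so $m\asymp\mu_\omega$. Conditionally on $\hat w$, the space $\Delta_\omega\mathcal IV_m$ is fixed and has dimension $O(m)$. By (4), the projection of $\Delta_\omega(Y_j-x_j)$ onto it has mean squared norm $O(e_\omega^2)$, where
$$e_\omega^2=\mu_\omega\omega^{2\nu}/n=\mu_\omega^{2-2\gamma}\omega^{-2\alpha}.$$
By (10) and Lemma 3, the estimate of $\Delta_\omega x_j$ therefore has root mean squared error $O(\omega^{-\gamma}+\delta+e_\omega)$.

The first two terms sum to $O(\omega_1^{-\gamma}+\delta\log n)$. The term $e_\omega$ is proportional to a fixed power of $\omega$. If that power is positive, its sum is $O(e_{\omega_2})=O(\omega_2^{-\alpha})$. Otherwise its sum is $O(e_{\omega_1}\log n)$, which is $O(\omega_1^{-\gamma})$ by (12), because $\alpha>1$. This proves (11).

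By the definition of $\hat g$,
$$\|\hat g(\hat w)-u\|\le2\|\hat u-u\|+\|g(\hat w)-g(w)\|+1/n.$$
Both $g$ and $\hat g$ are within $1/n$ of functions with bounded $\|\cdot\|_\gamma$. Jensen's inequality now gives
$$E(\mathcal L_1+\mathcal L_2)\lesssim\omega_1^{-2\gamma}+\omega_2^{-2\alpha}+\delta^{2(\gamma\wedge1)}.$$
For $\gamma\ge1$ the last term is absorbed by the second. For $\gamma<1$ it is absorbed by the first, since $\delta\le n^{-1/(2\nu+1)}$. Finally, either $\alpha=\alpha_j$, or $\alpha=\gamma+1$ and the first term dominates. The bound is thus $O(\rho_j)$. ∎

***Proof of Theorem 1(ii) and (iii).*** Fix a smooth nonzero $\psi$ supported in $(0,1)$. For an integer $\omega$ and $\xi\in\{0,1\}^\omega$, let
$$\Phi_\xi=\sum_{i=0}^{\omega-1}\xi_i\,\psi(\cdot-i).$$

Let $l_0\to\cdots\to l_r=j$ be either the path in (A) or the trivial path with $r=0$. Write $D_i$ for its length up to $l_i$, and put $D=D_r$ and $s=\gamma_{l_0}+D$. Thus $s=\alpha_j$ in the first case and $s=\gamma_j$ in the second.

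By (A), equation $l_0$ has an input $x_p^{(a)}$ with $p$ outside the path. Set $x_p=t^{a+1}/(a+1)!$. Then $x_p^{(a)}=t$, and $f_p$ is $0$ or $1$. Define
$$f_{l_0}=c\,\omega^{-\gamma_{l_0}}\Phi_\xi^{(D+\nu)}(\omega x_p^{(a)}),\qquad f_{l_i}=c\,x_{l_{i-1}}^{(\nu-D_i+D_{i-1})}\quad(1\le i\le r).$$
Set all remaining coordinates and right-hand sides to zero. Differentiation shows that
$$x_{l_i}(t)=c^{i+1}\omega^{-\gamma_{l_0}-D_i-\nu}\,\Phi_\xi^{(D-D_i)}(\omega t)$$
is a solution. By Lemma 1, the system and its solution belong to $\mathcal M$ for small $c$. In particular,
$$x_j=c^{r+1}\omega^{-s-\nu}\Phi_\xi(\omega t),\qquad u=c^{r+1}\omega^{-s}\Phi_\xi^{(\nu)}(\omega t).$$

First take $\omega=\lceil n^{1/(2s+2\nu+1)}\rceil$ and vary $\xi$. Changing one $\xi_i$ moves $O(n/\omega)$ means of coordinate $j$, each by $O(c\omega^{-s-\nu})$. The Euclidean distance is $O(c)$. By Lemma 4, estimators of $u$ based on that coordinate have risk $\gtrsim\omega^{-2s}$. Using both paths proves (iii).

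For the trivial path, no other coordinate depends on $\xi$, so the bound holds for all estimators. Since $\hat f_j(\hat z)$ is an estimator of $u$, this gives the first term of (6) for $\mathcal L_2$.

If $\alpha_j<\infty$, take the path in (A), set every $\xi_i=1$, and let $\omega=\lceil n^{1/(2\alpha_j+2\nu)}\rceil$. Compare this system with the one in which $f_j$ and $x_j$ are replaced by zero. The mean vectors are at distance $O(c\sqrt n\,\omega^{-\alpha_j-\nu})=O(c)$. The two functions $u$ are at squared distance of order $\omega^{-2\alpha_j}$. Lemma 4 with $M=1$ gives the second term.

In both comparisons used for (ii), only coordinate $j$ varies. If there is no edge $j\to j$, the true inputs are the same under all hypotheses. Then $\hat f_j(z)$ is also an estimator of $u$, and the bounds apply to $\mathcal L_1$. ∎

The two-point comparison also works with two monotone inputs. Take $w_1=t$ and $w_2=t+c\omega^{-\alpha}\Phi_\xi^{(\nu)}(\omega t)$, and compare $g=0$ with $g=c(w_2-w_1)$. Both inputs have speed close to one, and both losses are again bounded below by a multiple of $n^{-\alpha/(\alpha+\nu)}$.

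## Appendix B: Proof of Theorem 2

### B.1 Upper bounds

For $\gamma\le\alpha$, the proof of Theorem 1(i) bounds both risks by the first term of (8). Assume $\gamma>\alpha$.

Then $m\lesssim n^{1/(2k+3)}$ and $\omega\gtrsim n^{1/(2k+1)}$, so $m/\omega$ is polynomially small in $n$. Choose a fixed integer $\kappa\ge\alpha$ with $(m/\omega)^\kappa\lesssim\omega^{-\alpha}$. From (7),
$$\omega^{-2\alpha}\lesssim m^{-\gamma},\qquad\frac{m^{2\nu+1}}n\lesssim m^{-2\gamma},\qquad\tau^2:=\frac{\omega^{2a+1}}n=\omega^{-2\alpha}\sqrt{\omega/m}.\tag{13}$$
In particular, $m^2\tau^2\le(m/\omega)^{3/2}$.

Write $\tilde w_i=\bar w+\eta_i+\zeta_i$. Here $\bar w=K_\omega*w$, the $\eta_i$ are deterministic, and the $\zeta_i$ are independent centered Gaussian processes. Since $\omega^{2k}\le n$,
$$|\bar w-w|\lesssim\omega^{-\alpha},\qquad|\eta_i|\lesssim\omega^a/n\le\omega^{-2\alpha},\qquad E\zeta_i(t)^2\lesssim\tau^2.\tag{14}$$
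The covariance of $\zeta_i$ vanishes beyond distance $O(1/\omega)$.

**Lemma 5.** *For every polynomial $P$ of degree at most $b$ with bounded coefficients,*
$$E\Big(\int\chi_{I,p}\{P[\tilde w_1,\dots,\tilde w_b]-P(w)\}\Big)^2\lesssim m^{-2\gamma}.$$

*Proof.* Put $A_r=m^r+\omega^{r-\alpha}$. Since $m\le\omega$, we have $A_rA_{r'}\lesssim A_{r+r'}$. Also $|\bar w^{(r)}|\lesssim1+\omega^{r-\alpha}\le A_r$. The function $\lambda=\chi_{I,p}P'(\bar w)$ is supported in $I$, and Leibniz's rule gives
$$|\lambda^{(r)}|\lesssim mA_r.\tag{15}$$

We first replace $w$ by $\bar w$. By Taylor's theorem,
$$\int\chi_{I,p}\{P(w)-P(\bar w)\}=\int\lambda\,(w-\bar w)+O(\omega^{-2\alpha}).$$
Since $H$ is even and $K=2H-H*H$,
$$\int\lambda\,(w-\bar w)=\int(\lambda-H_\omega*\lambda)(w-H_\omega*w).$$
By (15), the first factor has $L_1$ norm $O(\omega^{-\kappa}A_\kappa)=O(\omega^{-\alpha})$. The second is $O(\omega^{-\alpha})$ uniformly. The replacement thus costs $O(\omega^{-2\alpha})$.

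Next, polarization gives
$$P[\tilde w_1,\dots,\tilde w_b]-P(\bar w)=\sum_{\emptyset\ne T\subseteq\{1,\dots,b\}}\frac{(b-|T|)!}{b!}P^{(|T|)}(\bar w)\prod_{i\in T}(\eta_i+\zeta_i).$$
Expand the products and integrate against $\chi_{I,p}$. There are three kinds of terms.

- A term containing some $\eta_i$ has second moment $O(\omega^{-4\alpha})$, by (14) and $\tau\le1$.
- A term containing only one $\zeta_i$ is a multiple of $\int(K_\omega*\lambda^{(a)})(Y_{2,i}-EY_{2,i})$. By (4) and (15), its variance is at most a constant times
$$\frac{mA_a^2}n\lesssim\frac{m^{2a+1}}n+\omega^{-4\alpha}\sqrt{m/\omega}.$$
- A term containing at least two $\zeta_i$ and no $\eta_i$ is centered. By independence, the product of its $\zeta_i$ has covariance $O(\tau^4)$, and this vanishes beyond distance $O(1/\omega)$. The variance is therefore $O(\tau^4m/\omega)=O(\omega^{-4\alpha})$.

The claim follows from (13). ∎

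**Lemma 6.** *Write the equations of Algorithm 2 in the basis $\{m(v-w(t_I))\}^r$, $0\le r\le b$. With probability $1-O(1/n)$, for every $I$, their matrix $\hat M_I$ has a uniformly bounded inverse and $|\tilde w_1(t_I)-w(t_I)|\le1/m$.*

*Proof.* Let $W(s)=m\{w(t_I+s/m)-w(t_I)\}$, so that $1/B\le W'\le B$. If each $\tilde w_i$ is replaced by $w$, the matrix becomes $M_I=(\int\chi(s)s^pW(s)^rds)_{p,r}$. Its entries are bounded. By Andréief's identity and the Vandermonde formula,
$$\det M_I=\frac1{(b+1)!}\int\prod_{p<r}(s_r-s_p)\{W(s_r)-W(s_p)\}\prod_{p=0}^b\chi(s_p)\,ds_p\gtrsim1.$$
Hence $M_I^{-1}$ is bounded.

By (13) and (14), the Gaussian variables $m(\tilde w_i(t)-w(t))$ have polynomially small means and standard deviations. Each entry of $\hat M_I-M_I$ is a finite sum of integrals of nonempty products of these variables, against weights with bounded $L_1$ norm. By Minkowski's and Hölder's inequalities, its $L_r(P)$ norm is $O(n^{-c_0})$ for every fixed $r$, with $c_0>0$ independent of $r$. Markov's inequality with large $r$ and a union bound over $I$ give both claims. ∎

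Let $P_I$ be the Taylor polynomial of $g$ at $w(t_I)$, and let $R_I$ be its vector of residuals in the equations of Algorithm 2. Integration by parts gives
$$(-1)^\nu\int\chi_{I,p}^{(\nu)}x_1=\int\chi_{I,p}\,g(w)=\int\chi_{I,p}P_I(w)+O(m^{-\gamma}).$$
Together with (4), (13) and Lemma 5, this yields $E|R_I|^2\lesssim m^{-2\gamma}$.

Work on the event of Lemma 6, and suppose $|v-w(t)|\le1/m$. The interval $I$ chosen for $v$ satisfies $|v-w(t_I)|\lesssim1/m$. Since $w'\ge1/B$, it also satisfies $|t-t_I|\le C/m$ for a constant $C$. The coefficients of $\hat P_I-P_I$ in the above basis are $O(|R_I|)$, so
$$|\hat g(v)-g(v)|^2\lesssim m^{-2\gamma}+\sum_{I:\,|t_I-t|\le C/m}|R_I|^2.\tag{16}$$
The sum has boundedly many terms, and off the event the error is at most $2B$. Taking $v=w(t)$ gives $E\mathcal L_1\lesssim m^{-2\gamma}$, which is the rate in (8).

By (5) and $m\lesssim n^{1/(2k+3)}$, we have $|\hat w(t)-w(t)|\le1/m$ with probability $1-O(1/n)$ for each $t$. Take $v=\hat w(t)$ in (16) and use the Lipschitz property of $g$. This gives
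$$E\mathcal L_2\lesssim m^{-2\gamma}+n^{-2\alpha/(2k+1)}.$$
For $\gamma>\alpha$, the second term of (8) is smaller than $n^{-2\alpha/(2k+1)}$. The upper bound in (9) follows.

### B.2 Lower bounds

In each construction we specify $g$ and $w$. We let $x_2$ be the $a$-fold integral of $w$ from zero and put $x_1=\mathcal I\{g(w)\}$. To obtain an autonomous system, set $x_3=t$, let $f_2$ be the function $x_2^{(\nu)}$ evaluated at $x_3$, and set the remaining coordinates to zero. For small $c$, (H3) will give $\|x_2\|_k\le B$ and $1/2\le w'\le2$. In particular, $f_2$ has regularity $k-\nu$.

The common first term of (8) and (9) follows from the trivial-path construction of Appendix A, in which $w=t$.

For the second term of (9), take
$$g(v)=cv,\qquad w=t+c\omega^{-\alpha}\Phi_\xi^{(\nu)}(\omega t),\qquad\omega=\lceil n^{1/(2k+1)}\rceil.$$
Changing one $\xi_i$ moves $x_1$ and $x_2$ by $O(c\omega^{-k})$ on an interval of length $1/\omega$. The mean vector therefore moves by $O(c)$. Lemma 4 gives a risk of order at least $\omega^{-2\alpha}$ for $\mathcal L_2$.

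It remains to obtain the second term of (8). For $\gamma\le2\alpha$ it is dominated by the first, so assume $\gamma>2\alpha$. Set
$$m=\Big\lceil n^{\frac{4\alpha}{\gamma(4k+1)+2\alpha}}\Big\rceil,\qquad\omega=m\big\lceil m^{\gamma/(2\alpha)-1}\big\rceil,\qquad A=c\omega^{-\alpha}.$$
Then $\omega/m\to\infty$, $A^2m^\gamma\asymp c^2$ and $m\omega^{4k+1}\asymp n^2$.

*Step 1: an oscillation and a smooth substitute for its square.* Let $\phi=\psi^{(\nu+1)}$. Let $\Theta$ be the convolution of $\lceil\gamma\rceil$ copies of $1_{[0,1]}$ with a smooth compactly supported function. Choose that function so that $\Theta$ and $\phi^2$ have equal moments of orders $0,\dots,\nu-1$. This is possible because the conditions form a triangular system in its moments. Then $\phi^2-\Theta=\Xi^{(\nu)}$ for a compactly supported $\Xi$.

Let $\Lambda$ be smooth, nonzero, $1$-periodic and zero near the integers. Put $\Lambda_i=\Lambda(mi/\omega)$. For each of the $m$ equal intervals $I$, and for signs $\theta_i=\pm1$, define
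$$h_I(t)=A\sum_{i/\omega\in I}\theta_i\Lambda_i\,\phi(\omega t-i),\qquad G_I(t)=A^2\sum_{i/\omega\in I}\Lambda_i^2\,\Theta(\omega t-i).$$
The square $h_I^2$ does not depend on the signs, and
$$\mathcal I(h_I^2-G_I)=A^2\omega^{-\nu}\sum_{i/\omega\in I}\Lambda_i^2\,\Xi(\omega t-i).\tag{17}$$
For large $n$, all these functions are supported inside $I$.

Differentiating a convolution with $1_{[0,1]}$ produces a unit difference. Summation by parts moves $p$ such differences onto $\Lambda_i^2$, where they are $O((m/\omega)^p)$. Hence
$$|G_I^{(p)}|\lesssim A^2m^p,\qquad p\le\lceil\gamma\rceil.\tag{18}$$
Moreover $\sum_i\Theta(\cdot-i)=\int\phi^2$. Thus on $I$ we have $G_I=A^2\{\Lambda(mt)^2\int\phi^2+O(m/\omega)\}$, and $\|G_I\|^2\asymp A^4/m$.

*Step 2: the systems.* For $\xi\in\{0,1\}^m$, put
$$w=t+\sum_I\xi_Ih_I,\qquad g_\xi(v)=c\Big\{v^2+\sum_I(1-\xi_I)G_I(v)\Big\}.$$
By (18) and (H3), these define members of $\mathcal M'$ for small $c$. The increasing function $w$ maps each $I$ onto itself, so
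$$g_\xi(w)=c\Big\{t^2+\sum_IG_I(t)+\sum_I\xi_I\,(2t\,h_I+h_I^2-G_I)(t)\Big\}.\tag{19}$$
Let $P_\xi$ be the law of the data when the signs are independent and uniform.

*Step 3: neighboring laws are close.* The moments of $\phi$ vanish up to order $\nu$. Hence the $a$-fold integral of $\phi(\omega t-i)$ and the $\nu$-fold integral of $t\phi(\omega t-i)$ are supported in $[i/\omega,(i+1)/\omega]$. Both are $O(\omega^{-a})$.

By (17) and (19), changing $\xi_I$ from $0$ to $1$ affects only the observations in $I$, which are independent of the others. After standardizing the errors, it adds $U+\sum_i\theta_iZ_i$ to their mean vector. Here $U$ is the deterministic contribution of (17), the $\omega/m$ vectors $Z_i$ have disjoint supports, and
$$|U|^2\lesssim\frac nmA^4\omega^{-2\nu}\lesssim c^4,\qquad|Z_i|^2\lesssim\frac n\omega A^2\omega^{-2a}=c^2n\omega^{-2k-1}.$$
The first bound uses $n\asymp m^{1/2}\omega^{2k+1/2}$ and $4\alpha+2\nu>2k+1/2$.

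The shift $U$ costs $O(c^2)$ in total variation. The chi-square divergence of the mixture over $\sum_i\theta_iZ_i$ from the standard Gaussian law is
$$\prod_i\cosh(|Z_i|^2)-1\le\exp\Big(\tfrac12\sum_i|Z_i|^4\Big)-1,\qquad\text{where}\quad\sum_i|Z_i|^4\lesssim\frac{c^4n^2}{m\omega^{4k+1}}\lesssim c^4.$$
For small $c$, neighboring laws are therefore within $1/2$ in total variation.

*Step 4: the loss.* Since $w$ maps $[0,1]$ onto itself with $w'\le2$, we have $\mathcal L_1\ge\frac12\|\hat g-g_\xi\|^2$. The function $g_\xi$ does not depend on the signs. Lemma 4 gives
$$\sup_{\mathcal M'}E\mathcal L_1\gtrsim\sum_I\|cG_I\|^2\asymp\omega^{-4\alpha}\asymp n^{-8\alpha/(4k+1+2\alpha/\gamma)}.$$
This completes the proof. ∎
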